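# The Best Octagon Guard Needs Linear Programs of Nearly Quartic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Miné's octagon domain handles invariants $(\pm x\pm y\le c)$ over $N$ variables in $O(N^3)$ time per operation, but it ignores linear tests that are not octagonal. This article measures the cost of treating such tests with the best possible precision over the reals. Our measure is the number of inequalities in a linear program that yields all output bounds from the input bounds. It covers branch-free combinations of additions, minima, nonnegative scalings, and optimal values of linear programs.

We prove, with no complexity assumption, that the single test $(v_0+\dots+v_{N-1}\le 0)$ needs $\Omega(N^4/\log^4N)$ inequalities, even on strongly closed inputs. The naive $O(N^4)$ construction is thus optimal up to logarithmic factors. In the same measure, linear assignments cost $\Theta(N^3)$ in the worst case, and the test above costs only $O(N^2)$ for plain Difference-Bound Matrices. For unrestricted algorithms, we give a reduction from the negative-weight 4-clique problem.

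## I. Introduction

The octagon domain [1] has exact transfer functions for tests such as $(x+y\le c)$ and assignments such as $x\leftarrow y+c$. In the general case [1, Def. 2.6], a test is ignored and an assignment forgets its target. Miné points out that this case can be refined, and counts it among the three causes of imprecision in his analysis. We ask whether the refinement can reach the best precision while keeping the cubic cost of the domain.

**Example.** Let $x,y,z\in[0,2]$ satisfy $x+y\ge1$, $y+z\ge1$ and $x+z\ge1$. After the test $(x+y+z\le2)$, the best octagon has the bound $x\le1$. Ignoring the test gives only $x\le2$, and so does combining it with the intervals of $y$ and $z$.

The best octagon can always be found by solving one linear program for each of its $\Theta(N^2)$ bounds. Each program has $\Theta(N^2)$ inequalities, for a total of $\Theta(N^4)$. They all have the same feasible set, so one may hope to share most of the work. Strong closure does just that: it also solves $\Theta(N^2)$ linear programs over one set, with only $O(N^3)$ operations.

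We show that this kind of sharing is impossible once the inequality $v_0+\dots+v_{N-1}\le0$ is added. The statement concerns *linear implementations*, defined in Section III, which include both strong closure and the naive method. It does not bound the running time of algorithms that branch on their data.

## II. Previous Work

### A. Best Transfer Functions.

Best transfer functions were defined by Cousot and Cousot [4]. The journal version of Miné's article [2] offers several approximate transfer functions for linear statements, and a best one that goes through polyhedra. Sankaranarayanan, Sipma, and Manna [5] use one linear program per bound. Monniaux [6] derives best transfer functions by quantifier elimination. In their PLDI'26 article, Gomber, Banerjee, and Singh [7] still take one linear program per bound as the exact baseline, and replace it by a gradient search because of its cost. We know of no earlier super-cubic lower bound for a linear test on real octagons in a model that allows linear programming.

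### B. Lower Bounds.

Kerr [11] proved a cubic lower bound for min-plus matrix products computed with additions and minima. For linear programs, we follow the rectangle method of Yannakakis [12]. We apply it to the unique disjointness matrix used by Fiorini et al. [13], and we count disjoint pairs in a rectangle, as Kaibel and Weltge do [14].

We need the rows of that matrix indexed by sets of size four. Submatrices of this kind are studied by Lee, Raghavendra, and Steurer [15], but their general bound loses in the exponent. We obtain the exact exponent by a direct count, using the *stopping sets* of coding theory [16].

The closest reduction to ours is due to Abboud et al. [17], from 4-clique to all-pairs minimum cuts. As in that work, the index of an output chooses two vertices of the clique, and an optimization finds the other two. We also borrow the idea of enforcing linear equations by squared weights [18].

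### C. Our Contribution.

Figure 1 summarizes the results. The main one is Theorem 5, the lower bound for tests. It also separates octagons from the Difference-Bound Matrix (DBM) domain [3] that they extend.

| | DBM domain, nonnegative coefficients | Octagon domain |
|---|---|---|
| linear assignment | $O(N^2)$ | $\Theta(N^3)$ |
| linear test | $O(N^2)$ | $\Omega(N^4/\log^4N)$ and $O(N^4)$ |

*Fig. 1. Worst-case size of linear implementations of best transfer functions, on inputs in normal form. The octagon lower bounds use only coefficients 0 and 1. The octagon upper bounds hold for all real coefficients.*

Section III defines the cost measure. Section IV proves a lower bound for clique inequalities, and Section V encodes these inequalities in an octagon. Section VI derives the bounds for transfer functions. Section VII discusses their meaning for analyzers.

## III. Octagons and Linear Implementations

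### A. Strong Closure.

The variables $v_0,\dots,v_{N-1}$ are real. Write $\xi_{2i}=v_i$, $\xi_{2i+1}=-v_i$, and $\bar\imath=i\oplus1$. A $2N\times2N$ matrix $\mathbf m$ represents the octagon

$$\mathcal D^+(\mathbf m)=\{v\mid \forall i,j,\ \xi_j-\xi_i\le \mathbf m_{ij}\}.$$

It is *strongly closed* if, for all $i,j,k$,

$$\mathbf m_{ii}=0,\qquad \mathbf m_{ij}=\mathbf m_{\bar\jmath\bar\imath},\qquad \mathbf m_{ij}\le \mathbf m_{ik}+\mathbf m_{kj},\qquad 2\mathbf m_{ij}\le \mathbf m_{i\bar\imath}+\mathbf m_{\bar\jmath j}.\tag{1}$$

For a nonempty compact set $P$, let $\alpha(P)_{ij}=\max_{v\in P}(\xi_j-\xi_i)$. We use the following consequence of [1, Thm. 4]: *if $P$ is a nonempty bounded octagon, then $\alpha(P)$ is the unique strongly closed matrix representing $P$.* Matrices are compared entry by entry.

### B. Linear Implementations.

Fix a linear test or assignment. A matrix $\mathbf m$ is *admissible* if it is finite and strongly closed, and the image of $\mathcal D^+(\mathbf m)$ under the statement is nonempty. The *best transfer function* $F$ maps $\mathbf m$ to $\alpha$ of this image.

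**Definition 1.** A *linear implementation of $F$ with error $\eta\ge0$* is a fixed system of linear equalities and non-strict linear inequalities in $(\mathbf m,\mathbf m',z)$ such that, for every admissible $\mathbf m$:

1. some solution has $\mathbf m'\ge F(\mathbf m)$ *(Soundness)*;
2. every solution has $\mathbf m'_{ij}\le F(\mathbf m)_{ij}+\eta$ for all $i,j$ *(Precision)*.

Its *size* is its number of inequalities. □

The error is $0$ unless we say otherwise. In that case, $F(\mathbf m)$ is the greatest feasible $\mathbf m'$, and maximizing $\sum_{ij}\mathbf m'_{ij}$ gives all the bounds at once. Equalities and auxiliary variables $z$ are free, and coefficients may be arbitrary reals.

### C. Schemes.

A *scheme* is a fixed sequence of steps. Each step computes one value, which is:

1. an affine function of the input entries, at no cost;
2. a combination of earlier values with nonnegative constant coefficients, at no cost;
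3. the minimum of two earlier values, at cost 2; or
4. the value $\max\{c\cdot z\mid Az\le b\}$, where $A$ and $c$ are constant and $b$ is a vector of $r$ earlier values, at cost $r$.

We require these maxima to exist on admissible inputs. Miné's strong closure algorithm and intersection are schemes. So are Fourier–Motzkin elimination and the method of one linear program per bound. Schemes are a form of the monotone linear programming circuits of [19], and the next observation is standard.

**Theorem 1.** If a scheme of cost $\tau$ computes $F$ on admissible inputs, then $F$ has a linear implementation of size $\tau$.

*Proof.* Introduce a variable for each step, and write steps of kinds 1 and 2 as equalities. For a minimum, bound the new variable by both arguments. For a step of kind 4, introduce a fresh vector $z$, require $Az\le b$, and equate the new variable to $c\cdot z$.

The true values give a solution. Every step is monotone in the earlier values. By induction, no solution gives any step more than its true value. □

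### D. Upper Bounds.

**Theorem 2.**

1. The best transfer function of any linear test has a linear implementation of size $O(N^4)$.
2. That of any linear assignment has one of size $O(N^3)$.

*Proof.* Each output entry is the value of a step of kind 4 with $O(N^2)$ rows. For an assignment to $v_k$, entries that do not involve $v_k$ are unchanged, because $\mathbf m=\alpha(\mathcal D^+(\mathbf m))$. Only $O(N)$ such steps remain. □

## IV. Clique Inequalities

Let $d\in\{3,4\}$, and let $V$ consist of $d$ disjoint parts of $n$ vertices each. A *clique* $\kappa$ contains one vertex from each part. A *weighting* $w$ gives a real weight to each pair of vertices in different parts. We write $w(\kappa)$ for the total weight of the pairs in $\kappa$.

This section shows that auxiliary variables cannot substantially compress the $n^d$ inequalities $w(\kappa)\ge0$.

### A. Stopping Sets.

Let $\mathcal R$ be a set of cliques. A set $X\subseteq V$ is *stopping for $\mathcal R$* if no $\kappa\in\mathcal R$ has $|\kappa\cap X|=1$.

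**Lemma 1.** At most $\frac{81}{4}2^{dn}$ pairs $(\kappa,X)$ have $\kappa\in\mathcal R$, $X$ stopping for $\mathcal R$, and $\kappa\cap X=\emptyset$.

*Proof.* Fix a stopping set $X$, and let $\mathcal R_X$ consist of the cliques of $\mathcal R$ disjoint from $X$. Choose $\kappa_1,\dots,\kappa_h\in\mathcal R_X$ in turn, so that each $\kappa_i$ has a vertex $z_i$ outside the earlier ones. Stop when they cover the union of $\mathcal R_X$. That union has at most $h=h(X)$ vertices in each part, so

$$|\mathcal R_X|\le h^d\le h^4\le\tfrac{81}{4}\,2^h .$$

Let $Z\subseteq\{z_1,\dots,z_h\}$. We claim that every stopping set $Y\subseteq X\cup Z$ lies in $X$. Otherwise, take the least $i$ with $z_i\in Y$. The clique $\kappa_i$ misses $X$ and contains no $z_j$ with $j>i$. Thus $\kappa_i\cap Y=\{z_i\}$, a contradiction.

So $X$ is the largest stopping subset of $X\cup Z$. Since $Z$ is disjoint from $X$, the map $(X,Z)\mapsto X\cup Z$ is injective. Hence $\sum_X2^{h(X)}\le2^{dn}$, where $X$ ranges over the stopping sets. Summing the bound on $|\mathcal R_X|$ finishes the proof. □

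### B. Number of Inequalities.

For $X\subseteq V$ with indicator vector $x$, define the weighting

$$w^X(e,f)=\binom d2^{-1}-\frac{x_e+x_f}{d-1}+2x_ex_f .$$

Its entries lie in $[-2,2]$. If $k=|\kappa\cap X|$, then

$$w^X(\kappa)=1-k+k(k-1)=(k-1)^2 .\tag{2}$$

**Theorem 3.** Let $Q$ be a polyhedron in variables $(w,z)$, defined by equalities and $\tau$ inequalities. Suppose that:

1. for every $X\subseteq V$, some point $\zeta^X\in Q$ has $w=w^X$;
2. $w(\kappa)\ge-n^{-8}$ holds on $Q$ for every clique $\kappa$.

Then $\tau+1\ge n^d/324$.

*Proof.* Put $\varepsilon=n^{-8}$ and $\rho=\tau+1$. Suppose that $\rho<n^d/324$, so that $\varepsilon<1/(10\rho^2)$.

Write the inequalities as $g_r\ge0$ for $1\le r\le\tau$, and let $g_0=1$. By Farkas' lemma, there are $\lambda_{\kappa r}\ge0$ such that, on $Q$,

$$w(\kappa)+\varepsilon=\sum_r\lambda_{\kappa r}\,g_r .\tag{3}$$

Discard each $r$ whose multipliers all vanish. Rescale the other $g_r$ so that $\max_\kappa\lambda_{\kappa r}=1$. By (2) and (3), $g_r(\zeta^X)\le9+\varepsilon\le10$. Define

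$$\mathcal R_r=\{\kappa\mid\lambda_{\kappa r}\ge1/(10\rho)\}.$$

Consider a pair with $\kappa\cap X=\emptyset$. Then $w^X(\kappa)=1$, so some $r$ has $\lambda_{\kappa r}g_r(\zeta^X)\ge1/\rho$. It follows that $\kappa\in\mathcal R_r$ and $g_r(\zeta^X)\ge1/\rho$. For every $\kappa'\in\mathcal R_r$, equation (3) now gives

$$w^X(\kappa')\ge\frac1{10\rho^2}-\varepsilon>0 .$$

By (2), $X$ is stopping for $\mathcal R_r$.

Every disjoint pair is thus counted by Lemma 1 for some $\mathcal R_r$. There are $n^d2^{dn-d}$ disjoint pairs, so $\frac{81}4\rho\ge n^d/16$. This contradicts $\rho<n^d/324$. □

## V. Encoding Cliques in an Octagon

Take $d=4$. Call the parts $S,T,A,B$, each indexed by $I=\{0,\dots,n-1\}$. A weighting consists of six tables $w_{SA},w_{TA},w_{AB},w_{SB},w_{TB},w_{ST}$, and $w(s,t,a,b)$ denotes the weight of a clique. We assume that all entries lie in $[-W,W]$ for a positive integer $W$.

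We build an octagon whose bounds are *affine* in $w$. One entry of the best result of the test will decide whether all cliques through a given pair $(s,t)$ are nonnegative.

### A. Layered Graph.

Let $K=6W$. Figure 2 defines a graph with nine layers. Layers 2 and 5 are indexed by $\{0,\dots,2n-2\}$ and the others by $I$. All arcs from one layer to the next are present, except that arcs leaving layers 1 and 4 require $j-i\in I$.

Arc weights do not depend on $(s,t)$. Node weights do not depend on $w$. Each node $e$ has an *owner* $o(e)\in\{S,T\}$, and its weight $\varphi_e(r)$ depends only on the owner's parameter, $r=s$ or $r=t$.

| layer $h$ | owner | weight of node $(h,i)$ | weight of arc $(h,i)\to(h+1,j)$ |
|---|---|---|---|
| 0 | $S$ | $K(i-s)^2$ | $w_{SA}(i,j)$ |
| 1 | $T$ | $2Kti$ | $K(j-i)^2+w_{TA}(j-i,i)$ |
| 2 | $T$ | $K(2t^2-4ti)$ | $K(i-j)^2$ |
| 3 | $T$ | $2Kti$ | $w_{AB}(i,j)$ |
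| 4 | $S$ | $2Ksi$ | $K(j-i)^2+w_{SB}(j-i,i)$ |
| 5 | $S$ | $K(2s^2-4si)$ | $K(i-j)^2$ |
| 6 | $S$ | $2Ksi$ | $w_{TB}(j,i)$ |
| 7 | $T$ | $K(i-t)^2$ | $w_{ST}(j,i)$ |
| 8 | $S$ | $K(i-s)^2$ | none |

*Fig. 2. The layered graph.*

A *full path* goes from layer 0 to layer 8. Its weight counts both nodes and arcs.

**Lemma 2.** Fix $(s,t)$.

1. For $a,b\in I$, the path $\langle s,a,a+t,a,b,b+s,b,t,s\rangle$ has weight $w(s,t,a,b)$.
2. Every other full path has nonnegative weight.

*Proof.* Expanding the squares shows that the weight of $\langle i_0,\dots,i_8\rangle$ is $K\Phi$ plus one entry from each of the six tables, where

$$\begin{aligned}\Phi={}&(i_0-s)^2+(i_2-i_1-t)^2+(i_2-i_3-t)^2\\&+(i_5-i_4-s)^2+(i_5-i_6-s)^2+(i_7-t)^2+(i_8-s)^2 .\end{aligned}$$

The paths in item 1 are exactly those with $\Phi=0$, and their six entries are those of the clique. Any other path has $\Phi\ge1$, hence weight at least $K-6W=0$. □

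### B. The Octagon.

Let $D=2^{L-1}$ be the least power of two with $D\ge8Kn^2$. All node and arc weights lie in $[-D,D]$, and node weights are even integers.

Put $\ell_1=1$ and $\ell_k=2^{k-2}$ for $2\le k\le L$. These lengths add up to $D$, and their signed sums give all even integers in $[-D,D]$. For each node $e$ and each $r\in I$, fix signs $\sigma_{e,k}(r)\in\{\pm1\}$ with

$$\sum_{k=1}^L\sigma_{e,k}(r)\,\ell_k=\varphi_e(r).\tag{4}$$

Call each pair $(e,k)$ with $1\le k\le L$ a *link*. Let $\Lambda$ be the number of links, so that $9nL\le\Lambda\le11nL$. Let $M=17D$. We use three kinds of variables, all restricted to $[-M,M]$:

- *potentials* $u_{e,0},\dots,u_{e,L}$ for each node $e$;
- *selectors* $y_{S,r}$ and $y_{T,r}$ for each $r\in I$;
- *masks* $p_{e,k,\sigma}$ and $q_{e,k,\sigma}$ for each link and each sign $\sigma$.

They are subject to the following octagonal constraints.

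- **(C1)** $|u_{e,k}-u_{e,k-1}|\le\ell_k$ for each link.
- **(C2)** For each arc $e\to f$, the difference $u_{f,0}-u_{e,L}$ is at most the weight of the arc.
- **(C3)** $u_{e,0}\le0$ in layer 0, and $u_{e,L}\ge0$ in layer 8.
- **(C4)** $p_{e,k,\sigma}\ge-\sigma u_{e,k}$ and $q_{e,k,\sigma}\ge\sigma u_{e,k-1}$.
- **(C5)** $p_{e,k,\sigma}\ge y_{o(e),r}$ and $q_{e,k,\sigma}\ge y_{o(e),r}$ whenever $\sigma=-\sigma_{e,k}(r)$.

### C. The Test.

The test we need is

$$\sum_{e,k,\sigma}(p_{e,k,\sigma}+q_{e,k,\sigma})\le c,\qquad\text{where } c=\sum_{e,k}(2M-\ell_k).\tag{5}$$

Raising a selector to $M$ raises two of the four masks of each link on its side. When one selector of each side is raised, the remaining budget in (5) forces each link to the end of its range prescribed by (4). The potentials then see the node weights for $(s,t)$.

To put (5) in a fixed form, give each potential and each selector a mirror variable, constrained to equal its opposite. Add one variable fixed to $-c$. We now have $O(n\log(2nW))$ variables. For any $N$ at least this number, pad with variables fixed to $0$, and call the resulting octagon $P(w)$. On $P(w)$, condition (5) is exactly membership in

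$$H=\{v\mid v_0+\dots+v_{N-1}\le0\}.$$

Only (C2) depends on $w$, and its bounds are affine in $w$.

**Theorem 4.**

1. There is a point $v^\circ$, independent of $w$, in $P(w)\cap H$ *(Common Point)*.
2. If $w(s,t,a,b)\ge0$ for all $a,b$, then some point of $P(w)\cap H$ has $y_{S,s}+y_{T,t}=2M$ *(Saturation)*.
3. If $\eta\ge0$ and some point of $P(w)\cap H$ has $y_{S,s}+y_{T,t}\ge2M-\eta$, then $w(s,t,a,b)\ge-2\Lambda\eta$ for all $a,b$ *(Selection)*.

*Proof.* 1) Set all selectors to $-M$, set $u_{e,k}=\ell_1+\dots+\ell_k$, and make (C4) tight. The difference in (C2) is $-D$, so (C2) holds. The other constraints are immediate. The four masks of each link add up to $0$, and $c>0$, so (5) holds.

For items 2 and 3, write $\sigma_{e,k}$ and $\varphi_e$ for the values at the owner's parameter, $s$ or $t$.

2) Set $y_{S,s}=y_{T,t}=M$ and all other selectors to $-M$. Every node $e$ is reachable from layer 0. Let $u_{e,0}$ be the least weight of a path from layer 0 to $e$, omitting the weight of $e$ itself. Let

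$$u_{e,k}=u_{e,k-1}+\sigma_{e,k}\ell_k .$$

Such a path counts at most eight nodes and eight arcs, so $|u_{e,k}|\le16D+D=M$. Constraint (C1) holds. By (4), $u_{e,L}=u_{e,0}+\varphi_e$, so (C2) holds. By Lemma 2, all full paths are nonnegative, so (C3) holds.

For $\sigma=\sigma_{e,k}$, make (C4) tight. These two masks add up to $-\ell_k$. Set the two masks of the opposite sign to $M$. Then (C4) and (C5) hold, and (5) holds with equality.

3) Both selectors are at least $M-\eta$. For each link, define

$$\delta_{e,k}=\ell_k-\sigma_{e,k}(u_{e,k}-u_{e,k-1}),$$

which is nonnegative by (C1). By (C4), the two masks of sign $\sigma_{e,k}$ add up to at least $\delta_{e,k}-\ell_k$. By (C5), the other two add up to at least $2M-2\eta$. Thus (5) gives

$$\sum_{e,k}\delta_{e,k}\le2\Lambda\eta .$$

By (4), $u_{e,L}-u_{e,0}\le\varphi_e+\sum_k\delta_{e,k}$. Add these inequalities and (C2) along the path of Lemma 2.1, with first node $e_0$ and last node $e_8$. Using (C3), we get

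$$0\le u_{e_8,L}-u_{e_0,0}\le w(s,t,a,b)+2\Lambda\eta .\qquad\square$$

## VI. Guard and Assignment

### A. Guard.

**Theorem 5.** Let $F$ be the best octagon transfer function of the test $(v_0+\dots+v_{N-1}\le0)$.

1. Every linear implementation of $F$ has size $\Omega(N^4/\log^4N)$.
2. This remains true with error $N^{-9}$, even if Definition 1 is required only for inputs with entries in $[-N^3,N^3]$.

*Proof.* It suffices to prove item 2. Take $W=2$, and take the largest $n$ for which Section V uses at most $N$ variables. Then $n=\Omega(N/\log N)$.

We first bound the numbers involved. We have $L\ge8$, so $N\ge4\Lambda\ge288n$ and $M<3264n^2\le N^2$. Every coordinate in $P(w)$ has absolute value at most $2\Lambda M\le N^3/2$. So every nonempty octagon $P\subseteq P(w)$ has all entries of $\alpha(P)$ in $[-N^3,N^3]$.

Take an implementation of size $\tau$. Define a polyhedron $Q$ in the variables $(w,\mathbf m,\mathbf m',z)$ by adding the following conditions to it:

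- **(a)** all entries of $w$ lie in $[-2,2]$;
- **(b)** $\mathbf m$ satisfies (1);
- **(c)** $\mathbf m_{ij}\le\beta(w)$ for each constraint $\xi_j-\xi_i\le\beta(w)$ defining $P(w)$;
- **(d)** $v^\circ\in\mathcal D^+(\mathbf m)$;
- **(e)** for all $s,t$, the entry of $\mathbf m'$ bounding $y_{S,s}+y_{T,t}$ is at least $2M$.

All of these are linear, and $Q$ has $\tau+O(N^3)$ inequalities. We check the two hypotheses of Theorem 3.

Let $w=w^X$ and $\mathbf m=\alpha(P(w))$. Conditions (a) to (d) hold, and $\mathbf m$ is admissible by Theorem 4.1. All cliques are nonnegative by (2). By Theorem 4.2, the entry of $F(\mathbf m)$ bounding $y_{S,s}+y_{T,t}$ is $2M$ for all $s,t$. Soundness then gives $\mathbf m'$ and $z$ satisfying (e).

Now take any point of $Q$. By (b), (c) and (d), the matrix $\mathbf m$ is admissible and $\mathcal D^+(\mathbf m)\subseteq P(w)$. Its entries are therefore in the required range. By Precision and (e), for each $(s,t)$, some point of $P(w)\cap H$ has

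$$y_{S,s}+y_{T,t}\ge2M-N^{-9}.$$

By Theorem 4.3, every clique has weight at least $-2\Lambda N^{-9}\ge-n^{-8}$.

Theorem 3 gives $\tau+O(N^3)\ge n^4/324$, and the result follows. □

By Theorem 1, the same bound holds for the cost of any scheme computing $F$.

### B. Assignment.

For assignments, the cubic bound of Theorem 2 is tight, even though the input is already strongly closed.

**Theorem 6.** For each $N$, there is a linear assignment with coefficients in $\{0,1\}$ whose best octagon transfer function needs linear implementations of size $\Omega(N^3)$.

*Proof.* Take $d=3$ and $n=\lfloor(N-1)/5\rfloor$, with parts $S,A,B$ and weights in $[-2,2]$. Besides $v_0$, use a variable $y_s$ for each $s\in S$, and variables $p_e,q_e$ for each $e\in A\cup B$. Restrict all $N$ variables to $[-4,2]$, and require

$$y_s+p_e\le w(s,e),\qquad p_e+q_e\le0,\qquad q_a+q_b\le w(a,b)\quad(a\in A,\ b\in B).$$

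Let $\mathbf m(w)$ contain these bounds, and the bounds of the box $[-4,2]^N$ in all other entries.

Every entry is attained. For a listed sum, set both variables to half the bound and all others to $-4$. For any other entry, set the variables that occur positively to $2$ and all others to $-4$. Hence $\mathbf m(w)$ is strongly closed, and it is affine in $w$.

Consider the assignment $v_0\leftarrow\sum_e(p_e+q_e)$. We claim that the best bound on $v_0+y_s$ afterwards is nonnegative exactly when all triangles through $s$ are nonnegative.

If they are, take $y_s=0$, $p_e=w(s,e)$, $q_e=-w(s,e)$, and all other variables equal to $-4$. This point is feasible, and it gives $v_0+y_s=0$ after the assignment. Conversely, every term $p_e+q_e$ is nonpositive, so after the assignment

$$2(v_0+y_s)\le2y_s+(p_a+q_a)+(p_b+q_b)\le w(s,a)+w(s,b)+w(a,b).$$

This proves the claim.

Given an implementation, add the equalities $\mathbf m=\mathbf m(w)$ and the bounds on $w$. Require the entry of $\mathbf m'$ bounding $v_0+y_s$ to be nonnegative for every $s$. This adds $O(n^2)$ inequalities. By the claim, the resulting polyhedron satisfies the hypotheses of Theorem 3 with $d=3$. □

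### C. Comparison with Plain DBMs.

In the DBM domain [3], the variables are $v_1,\dots,v_N$, and $v_0$ denotes the constant $0$. The entry $\mathbf m_{ij}$ bounds $v_j-v_i$. Definition 1 carries over, with shortest-path closure in place of strong closure.

**Theorem 7.** Let $a\ge0$. In the DBM domain, the best transfer functions of $(a\cdot v\le c)$ and $v_k\leftarrow a\cdot v+c$ have linear implementations of size $O(N^2)$.

*Proof.* Fix $j$ and $\theta\in[-\mathbf m_{j0},\mathbf m_{0j}]$. Define

$$z_i(\theta)=\max(-\mathbf m_{i0},\ \theta-\mathbf m_{ij}).$$

By the triangle inequality, both vectors inside the maximum satisfy all difference constraints, so their maximum does too. Moreover, $z_0(\theta)=0$ and $z_j(\theta)=\theta$. Any feasible point with $v_j=\theta$ is at least $z(\theta)$. Thus $z(\theta)$ minimizes $a\cdot v$ among these points. The range of $\theta$ and the condition $z\ge z(\theta)$ take $O(N)$ inequalities.

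For the test, maximize $\theta$ under these inequalities and $a\cdot z\le c$. Call the result $\theta_j$. The bounds

$$\mathbf m'_{ij}=\min(\mathbf m_{ij},\ \theta_j+\mathbf m_{i0})$$

are valid after the test, and $z(\theta_j)$ attains them for all $i$.

For the assignment and $j\ne k$, the best bound on $v_j-v_k$ is the maximum of $\theta-a\cdot z-c$ under the same $O(N)$ inequalities. The bound on $v_k-v_j$ is symmetric, using the greatest point with $v_j=\theta$. All other entries are unchanged.

Both computations are schemes of cost $O(N^2)$, so the argument of Theorem 1 applies. □

The proof relies on least and greatest points. An octagon need not have them, because of its sum constraints.

## VII. Application to Program Analysis

### A. Strategy Iteration.

Max-strategy iteration [8], [9] computes invariants without widening. It solves linear programs in which the bounds before and after a statement are both unknown. The condition $\mathbf m'\le F(\mathbf m)$ is expressed with one copy of the program variables for each output bound.

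Any linear system expressing this condition is a linear implementation. By Theorem 5, no other exact linear encoding of our test can save more than a factor $O(\log^4N)$ in the number of inequalities.

### B. Running Time.

For unrestricted algorithms, the construction gives a reduction.

**Theorem 8.** Suppose that the function $F$ of Theorem 5 can be computed in time $f(N)$ on admissible matrices with polynomially bounded integer entries. Then a negative-weight 4-clique can be detected in a complete 4-partite graph with parts of size $n$ and polynomially bounded integer weights in time $f(N)+O(N^3)$, for some $N=O(n\log n)$.

*Proof.* Build $P(w)$ and compute its strong closure in $O(N^3)$ time. Strong closure is shortest-path closure followed by one halving pass [10, Thm. 1], so the entries are half-integers. Double them, which only rescales the problem because the test is homogeneous.

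Apply $F$. By Theorem 4, with $\eta=0$ in item 3, a negative clique exists exactly when the bound on some $y_{S,s}+y_{T,t}$ is less than $4M$. □

A cubic best test would thus detect negative 4-cliques in $O(n^3\log^3n)$ time. We know of no such algorithm. We do not infer a quartic time bound, since the hypothesis that weighted 4-clique needs $n^{4-o(1)}$ time was refuted by the work of Alman and Vassilevska Williams [20].

### C. Scope of the Bounds.

Schemes cannot branch on data, take maxima, or subtract computed values. Theorem 5 therefore says nothing about methods that exploit the sparsity of a particular input or generate constraints on demand.

The hard test also involves many variables. A submatrix of a strongly closed matrix represents the corresponding projection [2]. So, for a test on $k$ variables, each output bound needs only $O(k^2)$ inequalities. The total is $O(N^2k^2)$, which is at most cubic for $k=O(\sqrt N)$.

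## VIII. Conclusion

We determined, up to logarithmic factors, the worst-case size of linear implementations of best octagon transfer functions for linear tests and assignments. In this measure, assignments can be made optimal at cubic cost, and cubic cost is necessary. Tests need nearly quartic size, already for a sum of all the variables, which plain DBMs handle in quadratic size.

We leave open whether the factor $\log^4N$ can be removed, and whether $O(N^2k^2)$ is nearly optimal for tests on $k$ variables.
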